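# Edgeworth and Saddlepoint Expansions of Every Order for Subsampled Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin and Huang gave a Berry–Esseen bound for the Riemann-Lebesgue Forest, an average of $N$ randomized trees each grown on $k$ out of $n$ observations. We replace their normal approximation by expansions of arbitrary order, with constants that do not depend on $n$, $k$ or $N$. For a bounded base learner satisfying Cramér's condition, $s$ correction terms reduce the error from the Berry–Esseen scale $\varepsilon$ to $\varepsilon^{s+1}$. The same accuracy holds as a relative error far into the tails. No condition is placed on the Hájek projection. The expansions hold for $N$ up to order $(n/k)^2/\log(n/k)$, and this threshold is sharp for every $k$. A version for kernels with finitely many moments is included. The main tool is a bound on all cumulants of the forest in which $k$ enters only through $k/n$.

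## 1 Introduction

Random Forest [1] averages trees grown on overlapping parts of one dataset. When these parts are subsamples, the prediction is an incomplete U-statistic with a random kernel of growing order. Mentch and Hooker [2] used this fact to prove asymptotic normality, and Peng, Coleman and Mentch [3] supplied rates. Qin and Huang [4, Theorem 3.2] carried these rates over to a fixed number of trees in their study of the Riemann-Lebesgue Forest (RLF).

Several works sharpen this first-order theory. Leung [5] and Nikoo, Zhang and Leung [6] give improved Berry–Esseen bounds under Bernoulli sampling. Deviation inequalities and Gaussian approximations for growing order appear in [7, 8, 9]. The distributional approximations in these papers control an absolute error, and their rates are no faster than that of the central limit theorem.

Higher-order results mostly concern kernels of fixed order. For complete U-statistics, even the two-term Edgeworth expansion requires a dimensionality condition on the nonlinear part, besides Cramér's condition on the linear part [10, 11]. Shao, Xia and Zhang [12] obtain an Edgeworth correction for incomplete U-statistics of fixed order. Aleškevičienė bounded the cumulants for order two (see [13, Lemma 5.3]). The dependency graph bound of [14] applies to any order, but its parameter is $k^2/n$, which is not small once $k\ge\sqrt n$.

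In this paper we prove expansions of every order that allow $k=o(n)$. Two facts are responsible. First, the Laplace transform of the forest has no zeros in a large disc, which controls the low frequencies. Second, the random choice of trees damps the high frequencies. The two ranges meet when there are not too many trees. Smoothing by auxiliary randomness is an older idea; see Zhang and Xia [15] for network moments.

Section 2 defines the forest and the approximations. Section 3 states the results and compares them with [4]. Section 4 gives two examples, the second of which proves sharpness. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Preliminary

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P_Z$. The prediction of one tree at a fixed query point is a real kernel $h(z_1,\dots,z_k;\omega)$, whose law under the randomization $\omega$ is unchanged by permuting the $z_i$. As in Algorithm 2 of [4], each tree receives a uniformly chosen $k$-subset $S_i$ of $\{1,\dots,n\}$ and a fresh $\omega_i$, all independent of each other and of the data. The forest is
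$$U=\frac1N\sum_{i=1}^N h(Z_{S_i};\omega_i).$$

Put $\theta=\mathbb Eh$, $\zeta_k=\operatorname{Var}h>0$, $g(z)=\mathbb E[h\mid Z_1=z]-\theta$ and $\zeta_1=\mathbb Eg^2$. Recall that $k\zeta_1\le\zeta_k$. We allow $\zeta_1=0$. The statistic studied in [4] is
$$T=\frac{U-\theta}{\sigma},\qquad \sigma^2=\frac{k^2\zeta_1}{n}+\frac{\zeta_k}{N}.$$

Except in Section 3.3, we assume $|h-\theta|\le B$. This holds for RLF with bounded responses, since each tree predicts an average of responses. Write $\rho=k/n$ and $m=n/k$, and define
$$\varepsilon=\frac B\sigma\Big(\rho+\frac1N\Big),\qquad D=\frac{N}{(1+N\rho)^2}.$$
Using $\zeta_k/N\le\sigma^2\le B^2(\rho+1/N)$, we have
$$\rho+\frac1N\le\varepsilon^2\le\frac{B^2}{\zeta_kD},\qquad \frac14\min\Big(N,\frac{m^2}N\Big)\le D\le\frac m4. \tag{1}$$

Let $\delta\ge0$ be any number such that
$$|\mathbb Ee^{iuh}|^2\le1-\delta\min(B^2u^2,1)\qquad\text{for all }u\in\mathbb R. \tag{2}$$
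The value $\delta=0$ is always allowed. A positive $\delta$ is a quantitative Cramér condition on a single tree. Letting $u\to0$ shows that $\zeta_k\ge\delta B^2$.

The letters $c,C$ denote positive absolute constants, and $c_s,C_s$ depend only on $s$. They may change from line to line.

### 2.2 Edgeworth and saddlepoint approximations

The following constructions are classical [16]. Let $\Lambda(\tau)=\log\mathbb Ee^{\tau T}$, $v_\tau=\Lambda''(\tau)^{1/2}$ and $\lambda_j=\Lambda^{(j)}(\tau)/v_\tau^j$. Define polynomials $Q_l$ and functions $G_{s,\tau}$ by
$$\exp\Big(\sum_{j\ge3}\frac{\lambda_j}{j!}w^ja^{j-2}\Big)=\sum_{l\ge0}Q_l(w)a^l,\qquad G_{s,\tau}(y)=\sum_{l=0}^sQ_l\Big(-\frac d{dy}\Big)\Phi(y).$$
Thus $G_{0,\tau}=\Phi$ and $G_{1,\tau}(y)=\Phi(y)-\lambda_3(y^2-1)\Phi'(y)/6$. The function $G_{s,0}$ is the Edgeworth expansion with $s$ correction terms.

For $x\ge0$ and $\tau$ solving $\Lambda'(\tau)=x$, the saddlepoint approximation to $P(T>x)$ is
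$$A_s(x)=e^{\Lambda(\tau)-\tau x}\int_0^\infty e^{-\tau v_\tau y}\,dG_{s,\tau}(y).$$

## 3 Theoretical analysis

### 3.1 Cumulants of a forest

**Theorem 3.1.** *There are absolute constants $c_0,C>0$ with the following property. If $\varepsilon\le1$, then $\mathbb Ee^{zT}$ has no zero in the complex disc $|z|\le c_0/\varepsilon$, and on this disc*
$$|\Lambda^{(j)}(z)|\le j!\,C^j\varepsilon^{j-2}\qquad\text{for all }j\ge2.$$
*Moreover, $|\operatorname{Var}T-1|\le\varepsilon^2$.*

So the cumulants of $T$ obey the same bounds as those of a standardized sum of independent variables bounded by $\varepsilon$. This remains true for $k\gg\sqrt n$, when almost every pair of trees shares data.

### 3.2 Convergence rate of the expansions

Qin and Huang bound $\sup_x|P(T\le x)-\Phi(x)|$ by a multiple of
$$\frac{\mathbb E|g|^3}{n^{1/2}\zeta_1^{3/2}}+\frac{\mathbb E|h-\theta|^3}{N^{1/2}\zeta_k^{3/2}}+\Big[\rho\Big(\frac{\zeta_k}{k\zeta_1}-1\Big)\Big]^{1/2}+\rho^{1/3}+N^{\eta_0-1/2}+\Big[\frac{n(1-p)\zeta_k}{N^{2\eta_0}k^2\zeta_1}\Big]^{1/2}, \tag{3}$$
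where $0<\eta_0<1/2$ and $p=N/\binom nk$. Our main result is the following.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Suppose that $|h-\theta|\le B$, that (2) holds, and that $\varepsilon\le c$. Put $\eta=\min(\varepsilon,e^{-c\delta D})$. Then for every integer $s\ge0$:*

*(a) We have*
$$\sup_y|P(T\le v_0y)-G_{s,0}(y)|\le C_s(\varepsilon^{s+1}+\eta).$$

*(b) For $0\le x\le c\min(1/\varepsilon,\sqrt{\delta m})$,*
$$\Big|\frac{A_s(x)}{P(T>x)}-1\Big|\le C_s\big(\varepsilon^{s+1}+(1+x)\eta\big).$$

*(c) For $0\le x\le c/\varepsilon$, even when $\delta=0$,*
$$\Big|\frac{A_0(x)}{P(T>x)}-1\Big|\le C\varepsilon(1+x),\qquad\Big|\log\frac{P(T>x)}{1-\Phi(x)}\Big|\le C\varepsilon(1+x)^3.$$

Lower tails follow by replacing $h$ with $-h$. We note three consequences.

1. **Expansions of every order.** Suppose $\delta>0$ and
$$N\le c_s\,\delta\,\frac{(n/k)^2}{\log(n/k)}. \tag{4}$$
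Then the errors in (a) and (b) are $O(\varepsilon^{s+1})$, with a constant depending only on $s$ and $\delta$. Indeed, (1) gives $\eta\le e^{-c\delta N/4}$ when $N\le m$, and $\eta\le m^{-(s+2)/2}$ otherwise. Both are $O(\varepsilon^{s+2})$.

2. **Comparison with (3).** If $B\le K\zeta_k^{1/2}$, then
$$\varepsilon\le K\Big\{N^{-1/2}+\rho^{1/2}+\Big[\rho\Big(\frac{\zeta_k}{k\zeta_1}-1\Big)\Big]^{1/2}\Big\}.$$
Each of these terms is dominated by a term of (3). Since $|v_0^2-1|\le\varepsilon^2$, the case $s=0$, $\delta=0$ of (a) already implies (3) for such kernels, with a constant depending on $K$. Under (4), each correction term gains another factor $\varepsilon$.

3. **Few trees.** Let $N\le n/k$. The last term of (3) is at least $(1-p)^{1/2}N^{1/2-\eta_0}$, so (3) is uninformative unless $p$ is close to one. For fixed $\delta>0$, we have $\varepsilon\le2(\delta N)^{-1/2}$. The absolute error in (a) and the relative error in (b) are then $O(N^{-(s+1)/2})$, the latter for $x$ up to order $\sqrt N$. No information on $\zeta_1$ is needed.

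### 3.3 Unbounded kernels

**Corollary 3.3.** *Suppose $\mathbb E|h-\theta|^q\le K\zeta_k^{q/2}$ for some $q>2$, and $|\mathbb Ee^{iuh}|^2\le1-\delta_0\min(\zeta_ku^2,1)$ for all real $u$, where $\delta_0>0$. Fix $0<a<1/2$ and an integer $s$ with $a(s+1)\ge q/2$. Let $U^\circ$ be the forest with every tree prediction clipped to $\theta\pm\zeta_k^{1/2}D^{1/2-a}$, and let $G^\circ_{s,0}$ be its Edgeworth expansion. Then, for $D\ge D_0$,*
$$\sup_y\Big|P\Big(\frac{U-\mathbb EU^\circ}{\sqrt{\operatorname{Var}U^\circ}}\le y\Big)-G^\circ_{s,0}(y)\Big|\le C'ND^{-q/2+qa},$$
*where $C'$ and $D_0$ depend only on $q,K,\delta_0,a,s$.*

The moment assumptions of [4] imply the moment assumption here with $q=6$. Adding Cramér's condition therefore gives an error $O(N^{-2+6a})$ when $N\le n/k$, with $a$ arbitrarily small.

## 4 Examples

### Example 1: Honest trees

Let $Y=f(X)+\xi$, where $f$ is bounded and $\xi$ is bounded, independent of $X$, and has a density. Suppose the tree averages at most $\ell$ responses. Suppose also that it is honest, in the sense that the noise variables of these responses remain i.i.d. copies of $\xi$ given the covariates and the set of points averaged. Conditioning gives
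$$|\mathbb Ee^{iuh}|\le\max_{1\le l\le\ell}|\mathbb Ee^{iu\xi/l}|^l.$$
Hence (2) holds with $B=2\|Y\|_\infty$ and a positive $\delta$ that does not depend on $k$ or on the splitting rule.

### Example 2: Too many trees

Let $Z_i$ be Bernoulli with mean $1/(100k)$, let $\omega$ be uniform on $[-1,1]$, and put
$$h(z_1,\dots,z_k;\omega)=\max_iz_i+\omega. \tag{5}$$
We may take $B=2$. Since $|\mathbb Ee^{iuh}|\le|\sin u/u|$, condition (2) holds with an absolute $\delta>0$.

**Proposition 4.1.** *For the kernel (5), $\varepsilon\asymp m^{-1/2}$ whenever $N\ge m$. For every $0<a<1/2$ there is $K_a$ such that the following holds for all $k\ge1$ and $s\ge0$. If $m\ge m_0(s,a)$ and $N\ge K_am^2/\log m$, then*
$$\sup_y|P(T\le v_0y)-G_{s,0}(y)|\ge m^{-1/2-a}.$$

For $m\le N\le c_sm^2/\log m$, the same error is $O(m^{-(s+1)/2})$. So the threshold (4) is sharp up to its constant, for every $k$ and every $s\ge1$.

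## 5 Discussion and Limitation

Adding trees reduces the variance of a forest, but it also removes the noise that smooths its distribution. Theorem 3.2 and Proposition 4.1 locate the point at which higher-order accuracy can be lost.

The expansions use population cumulants and are centered at $\theta$. We do not treat Studentization or bias. The condition $\varepsilon\le c$ requires $k/n$ to be small, as does (3), and we have not optimized the constants. Riemann-Lebesgue trees are not honest, so for them $\delta>0$ remains an assumption; Theorems 3.1 and 3.2(c) do not need it. For heavy-tailed kernels outside the scope of Corollary 3.3, our results do not replace the bounds of [3–6].

## A Appendix

### A.1 Cumulants of complete U-statistics

For a bounded, symmetric, complex-valued function $f$ of $k$ arguments, put $\mathbb Uf=\binom nk^{-1}\sum_{|S|=k}f(Z_S)$ and
$$f^{(d)}(x_1,\dots,x_d)=\int f\,d\big[(\delta_{x_1}-P_Z)\otimes\dots\otimes(\delta_{x_d}-P_Z)\otimes P_Z^{k-d}\big].$$
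Each $f^{(d)}$ is symmetric and has mean zero in each argument. Write $(n)_d$ for the falling factorial and $\pi_d=(k)_d/(n)_d\le\rho^d$. The Hoeffding decomposition is
$$\mathbb Uf-\mathbb Ef=\sum_{d=1}^k\frac{\pi_d}{d!}\sum_{i_1,\dots,i_d\text{ distinct}}f^{(d)}(Z_{i_1},\dots,Z_{i_d}), \tag{6}$$
and orthogonality gives
$$\mathbb E|f-\mathbb Ef|^2=\sum_{d\ge1}\binom kd\mathbb E|f^{(d)}|^2,\qquad\mathbb E|\mathbb Uf-\mathbb Ef|^2=\sum_{d\ge1}\pi_d\binom kd\mathbb E|f^{(d)}|^2. \tag{7}$$
The cumulants $\kappa_j(W)$ of a bounded complex random variable are the derivatives of $\log\mathbb Ee^{uW}$ at $u=0$.

Let $\|\cdot\|_{p_1,\dots,p_d}$ be the iterated norm that takes the $L^{p_1}(P_Z)$ norm in $x_1$ first, then the $L^{p_2}(P_Z)$ norm in $x_2$, and so on. An estimate related to the next lemma, with two exponents, is [9, Lemma 2.5(ii)].

**Lemma A.1.** *If $|f|\le1$, $d\le k$ and $2\le p_1\le\dots\le p_d<\infty$, then*
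$$\|f^{(d)}\|_{p_1,\dots,p_d}\le\prod_{i=1}^d2\lfloor k/d\rfloor^{-1/p_i}.$$

*Proof.* Put $b=\lfloor k/d\rfloor$. For a function $F$ of $b$ arguments, define
$$(\Pi F)(x)=\frac1b\sum_{l=1}^b\big(\mathbb E[F\mid Z_l=x]-\mathbb EF\big).$$
The variables $\mathbb E[F\mid Z_l]-\mathbb EF$ are projections of $F$ onto orthogonal subspaces. Hence $\|\Pi F\|_2\le b^{-1/2}\|F\|_2$. Also $\|\Pi F\|_\infty\le2\|F\|_\infty$. The Riesz–Thorin theorem gives $\|\Pi F\|_p\le2b^{-1/p}\|F\|_p$ for $p\ge2$.

Divide $db$ arguments of $f$ into groups $y_1,\dots,y_d$ of size $b$, and integrate out the other arguments. Call the result $F_d$. Obtain $F_{i-1}$ from $F_i$ by applying $\Pi$ in the group $y_i$, which is thereby replaced by a single variable $x_i$. By symmetry, $F_0=f^{(d)}$. We claim that, for fixed $x_{i+1},\dots,x_d$,
$$\|F_0\|_{p_1,\dots,p_i}\le\Big(\prod_{l\le i}2b^{-1/p_l}\Big)\|F_i\|_{L^{p_i}(y_1,\dots,y_i)}.$$
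The case $i=1$ is the bound on $\Pi$. To pass from $i-1$ to $i$, first increase the exponent on the right from $p_{i-1}$ to $p_i$. This is allowed because the underlying measure is a probability. Then take the $L^{p_i}$ norm in $x_i$, and use Fubini's theorem and the bound on $\Pi$. The case $i=d$ proves the lemma. ∎

**Lemma A.2.** *If $|f|\le A$, then for all $j\ge2$,*
$$|\kappa_j(\mathbb Uf)|\le j!\,C^j(\rho A)^{j-2}\big(k\rho\,\mathbb E|f^{(1)}|^2+\rho^2A^2\big).$$

*Proof.* Assume $A=1$ and put $\alpha=k\mathbb E|f^{(1)}|^2$. By (7), $\alpha\le1$. We must show that $\kappa_j=\kappa_j(\mathbb Uf)$ satisfies $|\kappa_j|\le j!\,C^j\rho^{j-1}(\alpha+\rho)$.

**Step 1: a diagram formula.** We adapt the classical diagram calculus [17] to a sample of fixed size. For $\mathbf d\in\{1,\dots,k\}^j$, take $j$ rows, with $d_a$ slots in row $a$, and put $|\mathbf d|=\sum_a d_a$. A *diagram* $\gamma$ is a partition of the slots in which each block has at most one slot from each row. Write $|\gamma|$ for its number of blocks.

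Give each block an independent variable with law $P_Z$, and place that variable in each slot of the block. Evaluate $f^{(d_a)}$ on row $a$, and let $J(\gamma)$ be the expectation of the product over the rows. By (6),
$$\mathbb E(\mathbb Uf-\mathbb Ef)^j=\sum_{\mathbf d}\prod_a\frac{\pi_{d_a}}{d_a!}\sum_\gamma(n)_{|\gamma|}J(\gamma).$$

Write $\gamma'\le\gamma$ if $\gamma'$ refines $\gamma$, and define
$$K(\gamma)=\sum_{\gamma'\le\gamma}J(\gamma')\prod_{e\in\gamma}(-1)^{n_e-1}(n_e-1)!,$$
where $n_e$ is the number of blocks of $\gamma'$ inside $e$. Möbius inversion gives $J(\gamma)=\sum_{\gamma'\le\gamma}K(\gamma')$. Therefore
$$\sum_\gamma(n)_{|\gamma|}J(\gamma)=\sum_\gamma\chi(\gamma)K(\gamma).$$
Here $\chi(\gamma)\le n^{|\gamma|}$ counts the labelings of the blocks by $\{1,\dots,n\}$ in which blocks meeting a common row have different labels.

Call two rows adjacent if some block meets both. The quantities $\chi$, $K$ and $\prod_a\pi_{d_a}/d_a!$ all factor over connected components. Each moment is thus a sum, over partitions of the rows, of products of sums over connected diagrams. This is the relation that determines cumulants from moments, so
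$$\kappa_j=\sum_{\mathbf d}\prod_a\frac{\pi_{d_a}}{d_a!}\sum_{\gamma\text{ connected}}\chi(\gamma)K(\gamma). \tag{8}$$
Both $J$ and $K$ vanish on diagrams with a singleton block. We discard such diagrams from now on.

**Step 2: one diagram.** Let $\gamma'\le\gamma$. Integrate the variables in $J(\gamma')$ in order of nondecreasing block size. The variable of a block $e'$ occurs in exactly $|e'|$ factors, and we apply Hölder's inequality to them with exponent $|e'|$. This bounds $|J(\gamma')|$ by a product of the norms in Lemma A.1. A slot of row $a$ that lies in $e'\in\gamma'$, with $e'\subset e\in\gamma$, contributes
$$2\lfloor k/d_a\rfloor^{-1/|e'|}\le2\lfloor k/d_a\rfloor^{-1/|e|}\le2(2d_a/k)^{1/|e|}.$$

Let $\bar d_e$ be the average of $d_a$ over the rows meeting $e$. By the arithmetic–geometric mean inequality, the slots of $e$ contribute at most $2^{|e|+1}\bar d_e/k$ in total. The sum of $(n_e-1)!$ over all partitions of $e$ is at most the number of ordered partitions of $e$, hence at most $2^{|e|-1}|e|!$. Consequently
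$$\chi(\gamma)|K(\gamma)|\prod_a\pi_{d_a}\le\rho^{r(\gamma)}w(\gamma), \tag{9}$$
where
$$r(\gamma)=|\mathbf d|-|\gamma|=\sum_{e\in\gamma}(|e|-1),\qquad w(\gamma)=\prod_{e\in\gamma}4^{|e|}|e|!\,\bar d_e.$$

Consider the bipartite graph whose vertices are the rows and the blocks, and whose edges are the slots. If $\gamma$ is connected, then $r(\gamma)\ge j-1$, with equality exactly when this graph is a tree. We claim that in the tree case, (9) holds with an extra factor $\alpha$.

Since $|f^{(1)}|\le2$, we have $\|f^{(1)}\|_p\le2(\alpha/k)^{1/p}$ for $p\ge2$. So a row with $d_a=1$ whose slot lies in $e$ gains a factor $\alpha^{1/|e|}$. It suffices to show that these exponents add up to at least one. This is clear if $\gamma$ has one block. Otherwise, delete the rows with $d_a=1$. The remaining tree has at least two leaves, and its leaves are blocks. Each such block $e$ met $|e|-1$ deleted rows, which contribute $(|e|-1)/|e|\ge1/2$. This proves the claim.

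**Step 3: summation.** We show that, for $t=1/(600j)$,
$$\sum_{\mathbf d}\frac1{\prod_ad_a!}\sum_\gamma t^{r(\gamma)}w(\gamma)\le1. \tag{10}$$
Fix $\mathbf d$ and the number $l$ of blocks. The blocks of a diagram can be numbered in $l!$ ways. A numbered diagram determines a sequence of $l$ sets of rows, and each sequence arises at most $\prod_a d_a!$ times. Since the block sizes add up to $|\mathbf d|$, these diagrams contribute at most
$$\frac{6^{-|\mathbf d|}}{l!}\Big(\sum_{I\subset\{1,\dots,j\},\ |I|\ge2}t^{|I|-1}24^{|I|}|I|!\,\bar d_I\Big)^l,$$
where $\bar d_I$ is the average of $d_a$ over $I$. Now $i!\sum_{|I|=i}\bar d_I=(j)_i|\mathbf d|/j\le j^{i-1}|\mathbf d|$. The sum in parentheses is therefore at most
$$|\mathbf d|\sum_{i\ge2}24^i\,600^{1-i}=|\mathbf d|.$$
Summing over $l$ gives at most $6^{-|\mathbf d|}\exp(|\mathbf d|)\le2^{-|\mathbf d|}$. Summing over $\mathbf d$ gives (10).

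Put $j_0=\lfloor1/(600\rho)\rfloor$. For $2\le j\le j_0$ we have $\rho/t\le1$. Write $\rho^r=(\rho/t)^rt^r$ and combine (8), Step 2 and (10). This gives
$$|\kappa_j|\le\alpha(600j\rho)^{j-1}+(600j\rho)^j\le j!\,2000^j\rho^{j-1}(\alpha+\rho). \tag{11}$$

**Step 4: the remaining orders.** Let $Q(u)=\sum_{1\le j\le j_0}\kappa_ju^j/j!$ and $H(u)=e^{-Q(u)}\mathbb Ee^{u\mathbb Uf}-1$. The function $H$ is entire and vanishes at the origin to order at least $j_0+1\ge1/(600\rho)$.

On the disc $|u|\le R=1/(4000\rho)$, (11) gives $|Q(u)|\le|u|+1/\rho$. Also $|\mathbb Ee^{u\mathbb Uf}|\le e^{|u|}$. Hence $|H|\le e^{2/\rho}$ there. By the Schwarz lemma, $|H|\le e^{2/\rho-3/\rho}\le e^{-1}$ on $|u|\le e^{-1800}R$.

On this smaller disc, $\log(1+H)=\sum_{j>j_0}\kappa_ju^j/j!$ is analytic and bounded by one. Cauchy's estimate gives $|\kappa_j|\le j!(C\rho)^j$ for $j>j_0$. ∎

### A.2 Proof of Theorem 3.1

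After an affine change of $h$, we may assume $\theta=0$ and $\sigma=1$. Then $T=U$, $\varepsilon=B(\rho+1/N)$, $k\rho\zeta_1\le1$ and $\zeta_k\le N$. Let $\mathbb E_\omega$ denote integration over $\omega$, and put $\bar h=\mathbb E_\omega h$.

Given the data, the trees are i.i.d. with mean $\mathbb U\bar h$. Hence $\operatorname{Var}T=\zeta_k/N+(1-1/N)\operatorname{Var}\mathbb U\bar h$. By (7),
$$0\le\operatorname{Var}\mathbb U\bar h-k\rho\zeta_1\le\rho^2B^2,\qquad\operatorname{Var}\mathbb U\bar h\le\rho B^2.$$
Thus $|\operatorname{Var}T-1|\le\varepsilon^2$.

Conditional independence also gives
$$\mathbb Ee^{zT}=\mathbb E\Big(1+\frac{\mathbb Uf}N\Big)^N,\qquad f=N\,\mathbb E_\omega(e^{zh/N}-1).$$
Let $|z|\le1/\varepsilon$, so that $|zh/N|\le1$. Then $|f|\le2B|z|$, and $f=z\bar h+f_2$ with $|f_2|\le|z|^2\mathbb E_\omega h^2/N$. In particular $|\mathbb Ef|\le|z|^2$. By (7),
$$k\rho\,\mathbb E|f_2^{(1)}|^2\le\rho\,\mathbb E|f_2|^2\le\rho|z|^4B^2\zeta_k/N^2\le\varepsilon^2|z|^4\le|z|^2.$$
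So $k\rho\,\mathbb E|f^{(1)}|^2\le4|z|^2$, and Lemma A.2 yields
$$|\kappa_j(\mathbb Uf)|\le j!\,C^j(\varepsilon|z|)^{j-2}|z|^2,\qquad j\ge2. \tag{12}$$

We now use an induction on ratios, of the kind familiar from polymer models [18]. Put $a_r=\mathbb E(1+\mathbb Uf/N)^r$, an entire function of $z$. The recursion between moments and cumulants reads
$$a_{r+1}=a_r+\sum_{j=1}^{r+1}\binom r{j-1}N^{-j}\kappa_j(\mathbb Uf)\,a_{r+1-j},\qquad a_0=1.$$
Let $r<N$, and suppose that $|a_{l+1}/a_l-1|\le1/2$ for all $l<r$. Then $a_r\ne0$ and $|a_{r+1-j}/a_r|\le2^{j-1}$. For $|z|\le2c_0/\varepsilon$ with $c_0$ small, (12) gives
$$\Big|\frac{a_{r+1}}{a_r}-1\Big|\le\frac1N\sum_{j\ge1}\frac{2^{j-1}|\kappa_j(\mathbb Uf)|}{(j-1)!}\le\frac{C|z|^2}N\le\frac12.$$
The last inequality uses $1/N\le\varepsilon^2$. This completes the induction.

It follows that $a_N=\mathbb Ee^{zT}$ has no zero on this disc. With principal logarithms, $\Lambda=\sum_{r<N}\log(a_{r+1}/a_r)$ is analytic there and satisfies $|\Lambda(z)|\le C|z|^2$. Cauchy's estimate on circles of radius $c_0/\varepsilon$ finishes the proof. ∎

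### A.3 Proof of Theorem 3.2

Keep $\theta=0$ and $\sigma=1$. By Theorem 3.1, $|\Lambda''(0)-1|\le\varepsilon^2$ and $|\Lambda'''|\le C\varepsilon$. Choose an absolute $c_1\le\min(c_0,1)/2$ such that $1/2\le\Lambda''\le2$ on $[0,2c_1/\varepsilon]$.

Fix $0\le\tau\le c_1/\varepsilon$. Let $F_\tau$ and $\psi$ be the distribution function and the characteristic function of $(T-\Lambda'(\tau))/v_\tau$ under the tilted measure $e^{\tau T-\Lambda(\tau)}dP$. The Fourier–Stieltjes transform of $G_{s,\tau}$ is $\psi_s(t)=e^{-t^2/2}\sum_{l\le s}Q_l(it)$.

Theorem 3.1 gives $|\lambda_j|\le j!(C_*\varepsilon)^{j-2}$ for $j\ge3$, with $C_*$ absolute. Thus $Q_l$ has degree at most $3l$ and coefficients bounded by $C_l\varepsilon^l$. Esseen's smoothing inequality [20, XVI.3] gives, for every $R>0$,
$$\Delta_s:=\sup_y|F_\tau(y)-G_{s,\tau}(y)|\le\frac1\pi\int_{-R}^R\frac{|\psi(t)-\psi_s(t)|}{|t|}\,dt+\frac{24\sup|G_{s,\tau}'|}{\pi R}, \tag{13}$$
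and here $\sup|G'_{s,\tau}|\le C_s$.

**Step 1: low frequencies.** Let $0<|t|\le c_2/\varepsilon$, with $c_2\le1$ a small absolute constant. Consider
$$H(a)=\exp\Big(\sum_{j\ge3}\frac{\lambda_j}{j!}(it)^ja^{j-2}\Big)\qquad\text{for complex }|a|\le\frac1{5C_*\varepsilon|t|}.$$
This function is analytic and bounded by $e^{t^2/4}$, and the radius of the disc is at least $2$. Taylor's expansion of $\Lambda$ at $\tau$ gives $\psi(t)=e^{-t^2/2}H(1)$. Cauchy's estimate for the coefficients of $H$ now yields
$$|\psi(t)-\psi_s(t)|\le2(5C_*\varepsilon|t|)^{s+1}e^{-t^2/4}. \tag{14}$$
Taking $R=c_2/\varepsilon$ in (13), we obtain
$$\Delta_s\le C_s\varepsilon. \tag{15}$$

**Step 2: high frequencies.** Let $|t|\ge c_2/\varepsilon$. Put $w=t/v_\tau$, $u=w/N$ and $\mu=\min(B^2u^2,1)$. Then $B|u|\ge c_2/(2(1+N\rho))$, so
$$N\mu\ge c_2^2D/4. \tag{16}$$

By (1) we may assume $2k\le n$. Let $h_1,h_2$ be the predictions of two trees grown, with independent randomizations, on a uniformly random ordered pair of disjoint subsamples. Let $\mathbb E_*$ denote expectation given the data. Then
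$$\mathbb E_*e^{zT}=M(z)^N,\qquad M(z)=\tfrac12\mathbb E_*\big(e^{zh_1/N}+e^{zh_2/N}\big).$$
Define
$$Y=\frac{1-\cos(u(h_1-h_2))}{2\mu}\in[0,1],\qquad W=\mathbb E_*Y.$$

For $a,b\in[1/2,2]$ and real $\vartheta$,
$$|a+be^{i\vartheta}|\le a+b-\frac{ab}{a+b}(1-\cos\vartheta)\le a+b-\frac{1-\cos\vartheta}4.$$
Since $\tau B/N\le1/2$, this applies to $a=e^{\tau h_1/N}$ and $b=e^{\tau h_2/N}$. Using also $M(\tau)\le2$, we get
$$|M(\tau+iw)|\le M(\tau)-\mu W/4\le M(\tau)e^{-\mu W/8}.$$

Unconditionally, $h_1$ and $h_2$ are independent copies of $h$. So (2) gives $\mathbb EY\ge\delta/2$. Following Hoeffding [19], cut a random permutation of the sample into $l=\lfloor n/(2k)\rfloor\ge m/4$ pairs of subsamples, all disjoint. This exhibits $W$ as the conditional expectation of a mean of $l$ independent copies of $Y$. Jensen's inequality and the bound $e^{-y}\le1-y/2$ on $[0,1]$ give
$$\mathbb Ee^{-lW}\le(\mathbb Ee^{-Y})^l\le e^{-l\delta/4}.$$
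By Markov's inequality, $P(W\le\delta/8)\le e^{-\delta m/32}$.

Split according to this event and use the Cauchy–Schwarz inequality on it. Since $\Lambda(2\tau)/2-\Lambda(\tau)\le\tau^2$, we find
$$|\psi(t)|\le\mathbb E\big[e^{\tau T-\Lambda(\tau)}e^{-N\mu W/8}\big]\le e^{-\delta N\mu/64}+e^{\tau^2-\delta m/64}.$$
If $\tau^2\le\delta m/128$, then (16) and $D\le m/4$ give $|\psi(t)|\le2e^{-c_3\delta D}$, with $c_3>0$ absolute.

**Step 3: proof of (a).** Let $\tau^2\le\delta m/128$, and take $R=\varepsilon^{-s-1}$ in (13). By (14), the low frequencies contribute at most $C_s\varepsilon^{s+1}$. So does $\psi_s$ on $|t|\ge c_2/\varepsilon$. Step 2 then gives
$$\Delta_s\le C_s\big(\varepsilon^{s+1}+\log(1/\varepsilon)\,e^{-c_3\delta D}\big).$$
The minimum of $\varepsilon$ and $\log(1/\varepsilon)e^{-c_3\delta D}$ is at most their geometric mean, hence at most $e^{-c_3\delta D/2}$. Combining this with (15), we obtain
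$$\Delta_s\le C_s(\varepsilon^{s+1}+\eta). \tag{17}$$
The case $\tau=0$ is (a).

**Step 4: proof of (b) and (c).** Let $0\le x\le c/\varepsilon$. Since $\Lambda'(0)=0$ and $1/2\le\Lambda''\le2$, the equation $\Lambda'(\tau)=x$ has a solution $\tau\in[x/2,2x]$. It is unique by strict convexity. Then
$$P(T>x)=e^{\Lambda(\tau)-\tau x}I,\qquad I=\int_{(0,\infty)}e^{-\tau v_\tau y}\,dF_\tau(y).$$
Let $I_s$ be the same integral against $G_{s,\tau}$. Integration by parts gives $|I-I_s|\le2\Delta_s$.

We have $I_0=\Psi(\tau v_\tau)$, where $\Psi(y)=e^{y^2/2}(1-\Phi(y))\asymp1/(1+y)$ for $y\ge0$. As $(1+x)\varepsilon\le2c$, (15) shows that $I\asymp1/(1+x)$ when $c$ is small. Thus
$$|A_s(x)/P(T>x)-1|=|I_s/I-1|\le C(1+x)\Delta_s. \tag{18}$$
With $s=0$ and (15), this is the first bound in (c).

In the range of (b) we have $\tau^2\le\delta m/128$. Apply (17) and (18) with $s+1$ in place of $s$. Since $(1+x)\varepsilon\le1$,
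$$|I_{s+1}/I-1|\le C_s\big(\varepsilon^{s+1}+(1+x)\eta\big).$$
The bound on the coefficients of $Q_{s+1}$ gives
$$|I_{s+1}-I_s|\le C_s\varepsilon^{s+1}\int_0^\infty e^{-\tau v_\tau y-y^2/4}\,dy\le\frac{C_s\varepsilon^{s+1}}{1+x}.$$
These two estimates prove (b).

Finally, $\Lambda''=1+O(\varepsilon(1+x))$ on $[0,\tau]$. Hence both $\tau$ and $\tau v_\tau$ equal $x+O(\varepsilon(1+x)^2)$, and
$$\Lambda(\tau)-\tau x=-x^2/2+O(\varepsilon(1+x)^3).$$
The function $\log\Psi$ is Lipschitz on $[0,\infty)$. So $\log A_0(x)=\log(1-\Phi(x))+O(\varepsilon(1+x)^3)$, and the second bound in (c) follows from the first. ∎

### A.4 Proof of Corollary 3.3

Assume $\theta=0$ and $\zeta_k=1$. Put $L=D^{1/2-a}\ge1$, and let $h^\circ$ be the clipped kernel. For an independent copy $h'$ of $h$, we have $1-|\mathbb Ee^{iuh}|^2=\mathbb E[1-\cos(u(h-h'))]$. The integrand is at most $\min(2,u^2(h^2+h'^2))$. So the event $\max(|h|,|h'|)>L$ contributes at most $4KL^{2-q}\min(u^2,1)$. For $D$ large, it follows that
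$$1-|\mathbb Ee^{iuh^\circ}|^2\ge\tfrac12\delta_0\min(u^2,1).$$

Thus $h^\circ$ satisfies the assumptions of Section 2.1 with $B=2L$ and $\delta=\delta_0/(8L^2)$. For this kernel, $\delta D=\delta_0D^{2a}/8$, and (1) gives $\varepsilon\le(\delta D)^{-1/2}$. Theorem 3.2(a) bounds the Edgeworth error of $U^\circ$ by $C'D^{-a(s+1)}\le C'D^{-q/2}$. It remains to add $P(U\ne U^\circ)\le NKL^{-q}$. ∎

### A.5 Proof of Proposition 4.1

Put $p_0=1/(100k)$ and $\beta=(1-p_0)^{k-1}\in[0.99,1]$. Then $\theta\le1/100$ and $g(z)=\beta(z-p_0)$. Hence $k\zeta_1\asymp\zeta_k\asymp1$, and $\sigma\asymp\varepsilon\asymp m^{-1/2}$ for $N\ge m$.

Let $V=\mathbb U\bar h\in[0,1]$. By (6) and (7),
$$V=\theta+\rho\beta\sum_{i=1}^n(Z_i-p_0)+R,\qquad\mathbb ER^2\le\rho^2/100.$$
Take $w=2\pi/(\rho\beta)$. Since $\sum_i Z_i$ is an integer,
$$|\mathbb Ee^{iwV}|=|\mathbb Ee^{iwR}|\ge1-w^2\mathbb ER^2/2\ge1/2.$$

Let $N\ge K_am^2/\log m$, where $K_a\ge1$ and $m$ is large. Given the data, the trees are i.i.d. and bounded by $2$, with mean $V$ and variance $\nu(V)=V(1-V)+1/3$. Taylor's formula and the inequality $|z_1^N-z_2^N|\le N|z_1-z_2|$ on the unit disc give
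$$\mathbb E_*e^{iwU}=\exp\Big(iwV-\frac{w^2\nu(V)}{2N}\Big)+O(w^3/N^2).$$
Replacing $\nu(V)$ by $\nu(\theta)$ changes the expectation by at most $w^2\mathbb E|V-\theta|/(2N)=O(m^{-1/2}\log m)$. Choose $K_a$ so large that $w^2\nu(\theta)/(2N)\le(a/2)\log m$. Then, for large $m$,
$$|\mathbb Ee^{iwU}|\ge m^{-a/2}/4.$$

Use the notation of A.3 with $\tau=0$. At $t=w\sigma v_0\asymp m^{1/2}$ we have $|\psi(t)|\ge m^{-a/2}/4$, while $|\psi_s(t)|\le C_s/m$.

Theorem 3.1 gives $\Lambda(\pm1)\le C$, so $|F_0(y)-G_{s,0}(y)|\le C_se^{-|y|/2}$. Integrate by parts and split the integral at $|y|=2\log m$:
$$|\psi(t)-\psi_s(t)|\le|t|\int|F_0-G_{s,0}|\,dy\le Cm^{1/2}\big(\Delta_s\log m+C_s/m\big).$$
Therefore $\Delta_s\ge c\,m^{-1/2-a/2}/\log m\ge m^{-1/2-a}$ for $m\ge m_0(s,a)$. ∎
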